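# ESTIMATING THE PERIOD CAN DESTROY THE LAW OF THE ITERATED LOGARITHM FOR A NEAREST NEIGHBOR ESTIMATOR OF A CYCLIC POISSON INTENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A cyclic Poisson process is observed on $[0,n]$. Its intensity is estimated, at a point where it is continuous and positive, from the $k_n$ nearest neighbors in the folded data. Mangku proved $L_2$-convergence when the error in the period is $o(k_n/n^2)$. We ask how far this extends to almost sure convergence, for regularly growing $k_n$. With a known period, $k_n/\log\log n\to\infty$ suffices. If the period is estimated from the periodogram peak of a nonzero first harmonic, we show that $k_n/\log n\to\infty$ is necessary and sufficient. If moreover the intensity is Lipschitz at the point and $k_n\sim n^a$ with $0<a<1/2$, the factor $2\log\log n$ in the law of the iterated logarithm becomes $(1-2a)\log n$. For positive Lipschitz intensities and almost every period, no period estimator with error $o(n^{-5/4})$ and successive changes $o(k_n/n^2)$ gives a smaller factor. Yet rounding the periodogram estimate, by an amount negligible against its own error, restores the iterated logarithm.

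*AMS 2010 subject classifications:* 62G20, 60F15, 60G55.

*Key words and phrases:* cyclic Poisson process, nearest neighbor estimator, period, periodogram, strong consistency, law of the iterated logarithm, lower bound.

## 1. INTRODUCTION

Consider a Poisson process $X$ on $\mathbf R$ whose intensity $\lambda$ is locally integrable and has an unknown period $\tau$. Put $\theta=1/\tau$. We fix a point $s$ and assume throughout that $\lambda$ is continuous at $s$ and that $\lambda_0=\lambda(s)>0$. One realization is followed through the windows $[0,n]$, $n=1,2,\dots$.

Let $\|x\|$ be the distance from $x$ to the nearest integer. For a trial frequency $\nu>0$, let $\rho_n(\nu)$ be the $k_n$-th smallest of the numbers $\|\nu(t-s)\|$, where $t$ runs through the points of $X$ in $[0,n]$. Set $\rho_n(\nu)=\infty$ if there are fewer than $k_n$ points, and define
$$\hat\lambda_n(\nu)=\frac{k_n}{2n\rho_n(\nu)}.\tag{1}$$
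If $\hat\tau_n$ estimates $\tau$ and $\nu_n=1/\hat\tau_n$, then $\hat\lambda_n(\nu_n)$ is the nearest neighbor estimator of $\lambda(s)$ of Mangku [10], [11]. We always take $k_n$ to be *regular*: $k_n\to\infty$, $k_n/n\to0$, and $k_n\sim\kappa_n$ for a sequence such that $\kappa_n$ is eventually nondecreasing and $\kappa_n/n$ is eventually nonincreasing.

In [11], $L_2$-convergence is proved under a hypothesis which implies
$$\nu_n-\theta=o(k_n/n^2)\quad\text{a.s.}\tag{2}$$
One would like to obtain almost sure convergence, and to replace (2) by the use of an actual period estimator. The second step is needed: for positive Lipschitz intensities and $k_n=O(\sqrt n)$, every estimator violates (2) at almost every $\theta$ (Lemma A.6). The aim of this paper is to find exactly what the two steps cost together.

The source of the cost is as follows. A change of order $k_n/n^2$ in $\nu$ replaces a large part of the neighbors in (1). While the window doubles, a typical estimator of $\theta$ wanders over an interval of length about $n^{-3/2}$. It therefore passes through about $\sqrt n/k_n$ nearly independent values of (1), including the worst of them.

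Our main example is the periodogram estimator, one of the choices suggested in [11] (see [16]). Let $\hat\theta_n$ be the smallest maximizer over a given interval $[\theta_-,\theta_+]$ of $|\int_0^ne^{-2\pi i\nu t}X(dt)|$. When using it we assume
$$\theta_-<\theta<\theta_+<2\theta_-,\qquad \alpha:=\theta\int_0^\tau\lambda(t)e^{-2\pi i\theta t}dt\ne0.\tag{3}$$

We also allow rounding. Let $d_n\le n^{-3/2}$ be a nonincreasing sequence of powers of $1/2$ with $\inf d_{2n}/d_n>0$, and let $\tilde\theta_n$ be a multiple of $d_n$ nearest to $\hat\theta_n$. The case without rounding is included as $d_n\equiv0$, $\tilde\theta_n=\hat\theta_n$. With $\log_+=\max(\log,0)$, put
$$\Delta_n=\max\Big(d_n,\frac{k_n}{n^2}\Big),\qquad \ell_n=\log\log n+\log_+\frac{n^{-3/2}}{\Delta_n}.\tag{4}$$

## 2. MAIN RESULTS

The first theorem gives the exact almost sure fluctuations, and the second gives the threshold for convergence. The third is a lower bound that applies to general period estimators. For $0<c<\infty$, let $y_-<1<y_+$ be the roots of $y-1-\log y=1/c$.

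**Theorem 2.1.** *Suppose that (3) holds and that $k_n/\ell_n\to c\in(0,\infty]$.*

*(a) If $c<\infty$, then almost surely*
$$\liminf_n\hat\lambda_n(\tilde\theta_n)=\lambda_0/y_+,\qquad\limsup_n\hat\lambda_n(\tilde\theta_n)=\lambda_0/y_-.$$

*(b) If $c=\infty$, $k_n=O(n^{2/3})$ and $\lambda(s+u)-\lambda_0=O(|u|)$ as $u\to0$, then almost surely, for both signs,*
$$\limsup_n\ \pm\sqrt{\frac{k_n}{2\ell_n}}\Big(\frac{\hat\lambda_n(\tilde\theta_n)}{\lambda_0}-1\Big)=1.\tag{5}$$

**Theorem 2.2.** *Suppose that (3) holds.*

*(a) $\hat\lambda_n(\hat\theta_n)\to\lambda_0$ almost surely if and only if $k_n/\log n\to\infty$.*

*(b) If $d_n\ge n^{-3/2}(\log n)^{-b}$ for some $b$ and all large $n$, then $k_n/\log\log n\to\infty$ implies $\hat\lambda_n(\tilde\theta_n)\to\lambda_0$ almost surely.*

**Theorem 2.3.** *Let $\lambda(t)=f(\theta t)$, where $f$ is positive, Lipschitz and has period one. Let $\nu_n>0$ be any estimators based on $X$ in $[0,n]$; they may depend on $f$. For Lebesgue almost every $\theta>0$, the following hold almost surely on the event*
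$$\nu_n-\theta=o(n^{-5/4}),\qquad \nu_{n+1}-\nu_n=o\big(n^{-2}\max(k_n,\log n)\big).\tag{6}$$

*(a) If $k_n=O(\log n)$, then $\liminf\hat\lambda_n(\nu_n)<\lambda_0$.*

*(b) Define $\ell_n$ with $d_n=0$. Suppose that $\log k_n/\log n\to a<1/2$ and $k_n/\ell_n\to c\in(0,\infty]$. If $c<\infty$, then $\liminf\hat\lambda_n(\nu_n)\le\lambda_0/y_+$ and $\limsup\hat\lambda_n(\nu_n)\ge\lambda_0/y_-$. If $c=\infty$, both upper limits in (5), with $\nu_n$ in place of $\tilde\theta_n$, are at least $1$.*

For $k_n=O(\sqrt n)$, condition (6) is weaker than (2). Under (3), $\hat\theta_n$ satisfies it by Lemma A.1, so the bounds in Theorem 2.3(b) are attained. Evaluating (4) gives the following.

**Corollary 2.4.** *Suppose that (3) holds and that $\lambda(s+u)-\lambda_0=O(|u|)$. Then (5) holds with $2\ell_n$ replaced by the entry in the table.*

| $k_n$ | no rounding | $d_n\asymp n^{-3/2}/\log\log n$ |
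|---|---|---|
| $k_n\sim n^a$, $0<a<1/2$ | $(1-2a)\log n$ | $2\log\log n$ |
| $k_n\sim\sqrt n\,(\log n)^{-b}$, $b\ge0$ | $2(1+b)\log\log n$ | $2\log\log n$ |
| $k_n\sim n^a$, $1/2<a\le2/3$ | $2\log\log n$ | $2\log\log n$ |

The rounding in the last column is $o(n^{-3/2})$, so it does not change the limit distribution of the period estimator. Its effect on (1) can still be large. For $k_n\sim\log n$, the rounded version converges almost surely. The unrounded version has lower limit about $0.42\lambda_0$ and upper limit about $3.31\lambda_0$.

When the period is known, the relevant theory is Kiefer's [8] on intermediate order statistics; see [12] and [13] for nearest neighbor density estimators. With an estimated period, sufficient conditions for weak and strong consistency of (1) are given in [10], and kernel estimators are treated in [6], [7]. These works assume that the period is estimated accurately enough for the known-period behavior to carry over. Period estimators are studied in [16], [5], [1] and [2]. We know of no earlier exact almost sure law for (1) with an estimated period, nor of a lower bound like Theorem 2.3.

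Several ingredients are classical. The constants in Theorem 2.1(a) are of Erdős–Rényi type [4]. The form of $\ell_n$ is familiar from increments of Wiener and empirical processes [3], [14]. There the maximum over many positions is part of the definition of the statistic, while here the period estimator produces it. Rounding a preliminary estimator is Le Cam's device (see [15, Section 5.7]), and Lemma A.6 is a version of his result [9] that superefficiency is confined to a null set.

**Remark 2.5.** Under (2), and in particular for a known period, the conclusions of Theorem 2.1 hold for $\hat\lambda_n(\nu_n)$ with $\ell_n=\log\log n$, and $k_n/\log\log n\to\infty$ gives almost sure convergence. Condition (3) is not needed for this. The proofs are indicated at the ends of Sections 3 and 4. All our results concern sample paths; we make no claim about moments.

## 3. PROOF OF THEOREM 2.1

We first introduce notation for all the proofs. Let $\Lambda(dt)=\lambda(t)dt$, $\tilde X=X-\Lambda$ and $\omega(h)=\sup_{|u|\le h}|\lambda(s+u)-\lambda_0|$. The letter $C$ denotes constants that do not depend on $n$, $N$ or $j$. We use Bernstein's inequality: if $|g|\le b$ and $\int g^2d\Lambda\le v$, then
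$$\mathbf P\Big(\Big|\int g\,d\tilde X\Big|>\sqrt{2vw}+bw\Big)\le2e^{-w}.\tag{7}$$
It also holds for the maximum over the upper limit of integration.

Given $\eta\in(0,1)$, put $N'=\lfloor(1+\eta)N\rfloor$, and call the integers in $[N,N']$ the *block* of $N$. By regularity, uniformly on the block,
$$1-o(1)\le k_n/k_N\le(1+o(1))\,n/N.$$
A *strip* is a set
$$A(u,v,\nu,r)=\{t\in(u,v]:\|\nu(t-s)\|\le r\}.$$

Call a pair of nonrandom sequences $(x_n,\zeta_n)$ *admissible* if

* $x_n\ge\log\log n$ eventually, and $k_n/x_n\to c\in(0,\infty]$;
* for each $\eta$ and all large $N$, $|x_n/x_N-1|\le2\eta$ on the block of $N$;
* $n\zeta_n\to0$, and $\omega(K(k_n/n+n\zeta_n))=o(\sqrt{x_n/k_n})$ for every $K$.

When $c<\infty$, the condition on $\omega$ follows from continuity. For an admissible pair put
$$Z_n(\nu)=\sqrt{k_n/x_n}\,\big(\lambda_0/\hat\lambda_n(\nu)-1\big).$$
For $z>-\sqrt c$ put $y=1+z/\sqrt c$ and $I(z)=c(y-1-\log y)$. For $c=\infty$ these are read as $y=1$ and $I(z)=z^2/2$. Let $z_-<0<z_+$ be the roots of $I(z)=1$.

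Fix $z\ne0$ and let $r_n=(k_n+z\sqrt{k_nx_n})/(2n\lambda_0)$. By (1),
$$Z_n(\nu)\le z\iff X(A(0,n,\nu,r_n))\ge k_n.\tag{8}$$
Say that $Z_n(\nu)$ is *beyond* $z$ if $Z_n(\nu)>z>0$ or $Z_n(\nu)\le z<0$. Lemma A.4 in the Appendix shows that, on the block of $N$, this event is governed by
$$U_N(\nu)=-\operatorname{sgn}(z)\,\tilde X\big(A(\eta N,N,\nu,r_N)\big)\big/\sqrt{k_Nx_N}.$$

Now take $x_n=\ell_n$ and $\zeta_n=2n^{-3/2}\log\log n$. On a block, $\ell_n-\ell_N=O(1)$. In case (b),
$$k_n/n+n^{-1/2}\log\log n=o(\sqrt{\ell_n/k_n}).$$
Hence the pair is admissible. In both cases $k_n=O(n^{2/3})$. Both assertions of the theorem follow from
$$\liminf Z_n(\tilde\theta_n)=z_-,\qquad\limsup Z_n(\tilde\theta_n)=z_+\quad\text{a.s.}\tag{9}$$
We will use the identity
$$e^{\ell_N}/\log N=\max(1,N^{-3/2}/\Delta_N).\tag{10}$$

*Upper bound.* Let $I(z)>1+2\delta$ with $\delta>0$, and take $\epsilon,\eta$ from Lemma A.4 with $D=1$. Start from a large $N_1$ and put $N_{j+1}=N_j'$. By Lemma A.1(ii), almost surely $|\tilde\theta_n-\theta|\le\zeta_N$ on the block of $N$ for all large $N$.

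Intersect each of the lattices $\theta+\eta k_NN^{-2}\mathbf Z$ and $d_{2N}\mathbf Z$ with $[\theta-\zeta_N,\theta+\zeta_N]$, omitting the second lattice if $d_n\equiv0$. Let $\mathcal G_N$ be the smaller of the resulting sets. In either case, each $\tilde\theta_n$ in the block is within $\eta k_N/N^2$ of $\mathcal G_N$. By (10),
$$|\mathcal G_N|\le C(1+\zeta_N/\Delta_N)\le Ce^{x_N}\frac{\log\log N}{\log N}.\tag{11}$$
Lemma A.4(i) gives
$$\mathbf P\Big(\max_{\nu\in\mathcal G_N}U_N(\nu)>|z|-\epsilon\Big)\le Ce^{-\delta x_N}\frac{\log\log N}{\log N}\le\frac{C\log\log N}{(\log N)^{1+\delta}},$$
which is summable along $N_j$. By Lemma A.4(iii), $Z_n(\tilde\theta_n)$ is almost surely beyond $z$ only finitely often.

*Lower bound.* Let $I(z)+\delta<1$, and take $\epsilon,\eta,K_0$ from Lemma A.4 with $D=1$. This time let $N=N_j=j!$. We find a frequency that gives an extreme count, and then show that the estimator visits it.

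Choose an arithmetic progression $\mathcal G_N$ in $[\theta-N^{-3/2},\theta+N^{-3/2}]$ with difference between $K_0k_N/N^2$ and $C\Delta_N$. If $d_N>0$, take it inside $d_N\mathbf Z$. Since $d_N\le N^{-3/2}$, (10) shows that this can be done with $|\mathcal G_N|\asymp e^{\ell_N}/\log N$. Let $F_j$ be the event that $U_N(\nu)\ge|z|+\epsilon$ for some $\nu\in\mathcal G_N$. By Lemma A.4(i) and (ii),
$$\mathbf P(F_j)\ge\tfrac12\min\big(1,|\mathcal G_N|e^{-\ell_N}\big)\ge\frac1{Cj\log j}.\tag{12}$$

The event $F_j$ depends only on $X$ restricted to
$$T_j=\bigcup_{\nu\in\mathcal G_N}A(\eta N,N,\nu,r_N).$$
This set is contained in $A(0,N,\theta,r_N+3N^{-1/2})$, so $\Lambda(T_j)=O(N^{2/3})$ by Lemma A.2.

Let $L_n$ be the linear statistic of Lemma A.1. For $n\in\{N,N'\}$, define $L_n^*$ by restricting its integral to $(2N_{j-1},n]\setminus T_j$. Then $N^{3/2}(L_n-L_n^*)$ has variance $O(1/j)$ and an integrand of size $O(N^{-1/2})$. By (7), it exceeds $1/2$ in absolute value with probability at most $2e^{-j/C}$. With Lemma A.1(i), this gives almost surely, for large $j$,
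$$|\hat\theta_n-\theta-L_n^*|<N^{-3/2},\qquad n\in\{N,N'\}.\tag{13}$$

Put
$$E_j=\{L_N^*\le-2N^{-3/2},\ L_{N'}^*\ge2N^{-3/2}\}.$$
By the same variance bound and Lemma A.1(iv), $\mathbf P(E_j)$ has a positive limit. The events $E_j$ and $F_j$ are independent. For large $j$, both are determined by $X$ in $(2N_{j-1},2N_j]$, and these intervals are disjoint. By (12) and the second Borel–Cantelli lemma, $E_j\cap F_j$ occurs infinitely often.

Take such a large $j$, and $\nu_0\in\mathcal G_N$ with $U_N(\nu_0)\ge|z|+\epsilon$. By (13), $\hat\theta_N<\nu_0<\hat\theta_{N'}$. Next, $\log n=O(n^2\Delta_n)$. Indeed, if $n^2\Delta_n<\log n$, then $\ell_n\ge\frac12\log n$, and $n^2\Delta_n\ge k_n\ge\ell_n/C$. Lemma A.1(iii) therefore provides an $n$ in the block with $|\hat\theta_n-\nu_0|=o(\Delta_N)$.

If $d_N>0$, then $\nu_0\in d_n\mathbf Z$. So $\tilde\theta_n=\nu_0$ when $d_N\ge k_N/N^2$, and in all other cases
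$$|\tilde\theta_n-\nu_0|\le2|\hat\theta_n-\nu_0|=o(k_N/N^2).$$
By Lemma A.4(iii), $Z_n(\tilde\theta_n)$ is beyond $z$. Letting $z$ approach $z_\pm$ from both sides along countable sets, we obtain (9). This proves Theorem 2.1. ∎

Under (2), the same proof applies with $x_n=\log\log n$, $\zeta_n=0$ and $\mathcal G_N=\{\theta\}$, and the events $E_j$ are not needed. This gives the first assertion of Remark 2.5.

## 4. PROOF OF THEOREM 2.2

Under the sufficient condition in (a), and under the conditions of (b), we have $k_n/\ell_n\to\infty$. Fix $c<\infty$, and take $x_n=k_n/c$ with $\zeta_n$ as in Section 3. This pair is admissible by continuity alone. Since $x_n\ge\ell_n$ eventually, (11) remains true. The upper bound of Section 3 gives, almost surely,
$$\lambda_0/y_+\le\liminf\hat\lambda_n(\tilde\theta_n)\le\limsup\hat\lambda_n(\tilde\theta_n)\le\lambda_0/y_-.$$
As $c\to\infty$, both $y_\pm$ tend to $1$. This proves (b) and the sufficiency in (a).

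Conversely, suppose that $k_N\le C_0\log N$ for infinitely many $N$, and take $\eta$ from Lemma A.5. By Lemma A.1(i) and (iv), $N^{3/2}(\hat\theta_{N'}-\hat\theta_N)$ has a nondegenerate normal limit. Hence
$$\mathbf P\big(|\hat\theta_{N'}-\hat\theta_N|>N^{-8/5}\big)\to1,$$
and almost surely this event occurs for infinitely many of those $N$.

For each such large $N$, the interval between $\hat\theta_N$ and $\hat\theta_{N'}$ lies within $N^{-5/4}$ of $\theta$. It therefore contains a frequency $\nu_0$ as in Lemma A.5. By Lemma A.1(iii), some $n$ in the block has $|\hat\theta_n-\nu_0|\le\eta N^{-2}\log N$. Thus $\liminf\hat\lambda_n(\hat\theta_n)\le\lambda_0/(1+\eta)$ almost surely. This proves Theorem 2.2. ∎

The first paragraph, with $\mathcal G_N=\{\theta\}$, also gives the second assertion of Remark 2.5.

## 5. PROOF OF THEOREM 2.3

Fix $\theta$ outside the null set of Lemma A.6, and work on the event (6). Let $\eta\in(0,1)$, $\gamma>3/2$, and $N_{j+1}=N_j'$ with $N_1$ large. Then, almost surely,
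$$\operatorname{diam}\{\nu_n:N_j\le n\le N_{j+1}\}>N_j^{-\gamma}\quad\text{for infinitely many }j.\tag{14}$$
Otherwise, summing over blocks and using $\nu_n\to\theta$, we would get $\nu_n-\theta=O(n^{-\gamma})$, contrary to Lemma A.6.

For (a), take $\gamma=8/5$ and $\eta$ from Lemma A.5. On each large block in (14), the estimator crosses a frequency $\nu_0$ as in that lemma, with steps $o(N^{-2}\log N)$. Hence $\liminf\hat\lambda_n(\nu_n)\le\lambda_0/(1+\eta)$.

For (b), take $x_n=\ell_n\sim(\frac12-a)\log n$ and $\zeta_n=n^{-5/4}$. The pair is admissible because $f$ is Lipschitz and eventually $k_n\le\sqrt n$. Let $I(z)+4\delta<1$. Apply Lemma A.4 with $D=2/(\frac12-a)$ and
$$\mathcal G_N=(\theta+K_0k_NN^{-2}\mathbf Z)\cap[\theta-\zeta_N,\theta+\zeta_N],$$
which has at most $N\le e^{Dx_N}$ elements for large $N$.

Call $\nu\in\mathcal G_N$ *extreme* if $U_N(\nu)\ge|z|+\epsilon$. These events are independent, and each has probability at least $e^{-(1-3\delta)x_N}$. So the probability that some run of $\lceil e^{(1-2\delta)x_N}\rceil$ consecutive elements contains no extreme one is at most $N\exp(-e^{\delta x_N})$, which is summable.

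Put $\gamma=\frac32+\delta(\frac12-a)$. Any subinterval of $[\theta-\zeta_N,\theta+\zeta_N]$ of length $N^{-\gamma}$ contains $e^{(1-\delta+o(1))x_N}$ elements of $\mathcal G_N$. Almost surely, for large $N$, every such subinterval therefore contains an extreme frequency.

By (14), the estimator crosses an extreme frequency in infinitely many blocks. By (6), its steps are $o(k_N/N^2)$. Lemma A.4(iii) shows that $Z_n(\nu_n)$ is beyond $z$ infinitely often. Letting $z\to z_\pm$ proves Theorem 2.3. ∎

## APPENDIX

We start with the periodogram. Parts (i), (ii) and (iv) below are of a standard kind (cf. [16]); we prove them under (3) alone.

**Lemma A.1.** *Assume (3), and put*
$$g(t)=\frac{6\operatorname{Im}(\bar\alpha e^{-2\pi i\theta t})}{\pi|\alpha|^2},\qquad L_n=n^{-3}\int_0^n(t-n/2)\,g(t)\,\tilde X(dt).$$
*Then (i)–(iii) hold almost surely, and (iv) holds for each $\eta\in(0,1)$.*

*(i) $\hat\theta_n-\theta=L_n+O(n^{-9/5})$.*

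*(ii) $|\hat\theta_n-\theta|\le n^{-3/2}\log\log n$ for large $n$.*

*(iii) $\hat\theta_{n+1}-\hat\theta_n=o(n^{-2}\log n)$.*

*(iv) $N^{3/2}(L_N,L_{N'})$ converges in law to a nondegenerate bivariate normal vector.*

**Proof:** For $p=0,1,2$ let
$$S_p(\nu)=\int_0^n(t-n/2)^pe^{-2\pi i\nu t}X(dt),$$
and let $G_n=|S_0|^2$. Apply (7) on a grid of mesh $n^{-2}$, and use $X([0,n])=O(n)$ between the grid points. This gives, almost surely, $S_p-\mathbf ES_p=O(n^{p+3/5})$ uniformly on $[\theta_-,\theta_+]$.

The function $\lambda(t)e^{-2\pi i\theta t}-\alpha$ has a bounded primitive. Integration by parts gives, for $|\nu-\theta|\le K/n$,
$$\mathbf ES_p(\nu)=\alpha\int_0^n(t-n/2)^pe^{-2\pi i(\nu-\theta)t}dt+O(n^p).$$
On $[\theta_-,\theta_+]$, the ratio $\nu/\theta$ stays in a compact subset of $(1/2,2)$. Summing a geometric series over complete periods therefore gives $|\mathbf ES_0(\nu)|\le C/|\nu-\theta|$. Together these facts show that $n(\hat\theta_n-\theta)\to0$. In particular $G_n'(\hat\theta_n)=0$ eventually.

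We have $G_n'=4\pi\operatorname{Im}(\bar S_0S_1)$ and $G_n''=8\pi^2(|S_1|^2-\operatorname{Re}(\bar S_0S_2))$. Thus, for $n|\nu-\theta|\le1$,
$$G_n''(\nu)=-\tfrac23\pi^2|\alpha|^2n^4\big(1+O(n|\nu-\theta|+n^{-2/5})\big),\tag{15}$$
and
$$G_n'(\theta)=\tfrac23\pi^2|\alpha|^2n^4L_n+O(n^{11/5}),\qquad L_n=O(n^{-7/5}).$$
The mean value theorem gives first $\hat\theta_n-\theta=O(n^{-7/5})$, and then (i).

For (ii), apply the maximal form of (7) to $\int_0^xt^pg(t)\tilde X(dt)$, for $p=0,1$ and $x\le2^j$. This yields $L_n=o(n^{-3/2}\log\log n)$.

For (iii), write
$$G_n'(\nu)=-2\pi\iint_{[0,n]^2}(t-u)\sin(2\pi\nu(t-u))X(dt)X(du).$$
Hence $|G_{n+1}'-G_n'|\le Cn^2X((n,n+1])$ eventually. Evaluating at $\hat\theta_n$ and using (15), we get
$$|\hat\theta_{n+1}-\hat\theta_n|\le Cn^{-2}X((n,n+1]).$$
These counts are Poisson with bounded means, so they are $o(\log n)$ almost surely.

For (iv), let $W$ be a Wiener process and $\sigma^2=\theta\int_0^\tau g^2\lambda\,dt>0$. By the central limit theorem, the limit has components $\sigma b^{-3}\int_0^b(u-b/2)\,dW(u)$ with $b=1$ and $b=1+\eta$. The two integrands are linearly independent. ∎

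The next three lemmas concern counts in strips.

**Lemma A.2.** *Let $N\ge|s|$ and $0\le u<v\le2N$.*

*(i) If $h=r+N|\nu-\theta|$ is sufficiently small, then $|\lambda-\lambda_0|\le\omega(3\tau h)$ on $A(u,v,\nu,r)$, and*
$$\Lambda(A(u,v,\nu,r))=2\lambda_0r\,(v-u+O(1))\,(1+O(\omega(3\tau h))).$$

*(ii) If $u>|s|$ and $2r/(u-|s|)<|\nu-\nu'|\le1/(6N)$, then $A(u,v,\nu,r)$ and $A(u,v,\nu',r)$ are disjoint.*

**Proof:** The strip has Lebesgue measure $2r(v-u+O(1))$. On it, $|t-s|\le3N$, so $\|\theta(t-s)\|\le3h$. This proves (i). A common point in (ii) would satisfy $|\nu-\nu'||t-s|=\|(\nu-\nu')(t-s)\|\le2r$, which is impossible. ∎

**Lemma A.3.** *Let $(x_n,\zeta_n)$ be admissible, and let $K,D,\epsilon>0$. Write $k=k_N$ and $x=x_N$. For all sufficiently small $\eta$, the following holds for large $N$, uniformly in $|\nu_0-\theta|\le\zeta_N$ and $0\le r_0\le Kk/N$. With probability at least $1-Ce^{-Dx}$, the oscillation of $\tilde X(A(u,v,\nu,r))$ over the box*
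$$0\le u\le\eta N,\quad N\le v\le(1+\eta)N,\quad|\nu-\nu_0|\le\eta k/N^2,\quad|r-r_0|\le K\eta k/N$$
*is at most $\epsilon\sqrt{kx}$.*

**Proof:** In this proof $C$ does not depend on $\eta$. We have $1\le x\le Ck$. At level $i$, divide the box into $16^i$ congruent boxes. Fix a representative parameter in each.

For a box $Q$ of level $i$, the strips with parameters in $Q$ can differ only on a set $B_Q$ made of two parts. The first consists of two end pieces, which are strips of width $O(k/N)$ over time intervals of length $2^{-i}\eta N$. The second consists of the $t\in(0,2N]$ for which $\|\nu(t-s)\|$ is within $C2^{-i}\eta k/N$ of $r$, where $\nu$ and $r$ belong to the representative. The intensity is bounded on $B_Q$ by Lemma A.2, so
$$\Lambda(B_Q)\le C(2^{-i}\eta k+k/N).\tag{16}$$
The oscillation over $Q$ is at most $X(B_Q)+\Lambda(B_Q)$.

Let $R$ be a large constant, and suppose first that $k>Rx$. Let $q\ge0$ be the least integer with $2^{-q}\eta k\le x$. For each box of level $1\le i\le q$, apply (7) with $w=Dx+3i$ to the difference between the indicators of its representative strip and that of its parent. At level $q$, apply (7) also to the indicators of the sets $B_Q$. Since $16<e^3$, the total exceptional probability is at most $Ce^{-Dx}$.

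Outside the exceptional event, (16) bounds the oscillation by
$$C\sum_{i=0}^q\Big(\sqrt{(2^{-i}\eta k+x)(x+i)}+x+i\Big)\le C\big(\sqrt{\eta kx}+(q+1)^2x\big).$$
As $2^q\le\max(1,2\eta k/x)$, this is at most $C(\sqrt\eta+R^{-1/2})\sqrt{kx}$. Fix $R$ so large that this is below $\epsilon\sqrt{kx}$ for all small $\eta$.

If $k\le Rx$, use only the set $B$ of level $0$, and put $w=\epsilon\sqrt{kx}/2$. For large $N$ we have $\Lambda(B)\le C\eta w$ and $w\ge x/C$, where $C$ may now depend on $R$ and $\epsilon$. For small $\eta$, therefore, $\Lambda(B)\le w$ and
$$\mathbf P(X(B)\ge w)\le(e\Lambda(B)/w)^w\le e^{-Dx}.\qquad∎$$

**Lemma A.4.** *Let $(x_n,\zeta_n)$ be admissible, $z>-\sqrt c$, $z\ne0$, and $\delta,D>0$. There are $\epsilon,\eta\in(0,1)$ and $K_0<\infty$ with the following properties.*

*(i) For large $N$ and $|\nu-\theta|\le\zeta_N$,*
$$\mathbf P(U_N(\nu)\ge|z|+\epsilon)\ge e^{-(I(z)+\delta)x_N},\qquad\mathbf P(U_N(\nu)>|z|-\epsilon)\le e^{-(I(z)-\delta)x_N}.$$

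*(ii) For large $N$, the variables $U_N(\nu)$ are independent when the frequencies lie in that interval at mutual distances at least $K_0k_N/N^2$.*

*(iii) Let $N_j$ grow at least geometrically. Let $\mathcal G_N\subset[\theta-\zeta_N,\theta+\zeta_N]$ be nonrandom, with at most $e^{Dx_N}$ elements for large $N$. Almost surely, for all large $N=N_j$, all $\nu_0\in\mathcal G_N$, all $n$ in the block of $N$ and all $|\nu-\nu_0|\le\eta k_N/N^2$,*
$$U_N(\nu_0)\ge|z|+\epsilon\ \Longrightarrow\ Z_n(\nu)\text{ is beyond }z\ \Longrightarrow\ U_N(\nu_0)>|z|-\epsilon.$$

**Proof:** Put $\phi(u)=(1+u)\log(1+u)-u$. Let $\Pi$ be Poisson with mean $\mu$. We use the standard estimate
$$\log\mathbf P(\pm(\Pi-\mu)\ge w)\sim-\mu\phi(\pm w/\mu).$$
It is valid when $w/\sqrt\mu\to\infty$ and $w=O(\mu)$, provided $\limsup w/\mu<1$ for the lower tail.

By Lemma A.2(i), the count defining $U_N(\nu)$ has mean $(1+o(1))(1-\eta)yk_N$, uniformly in $\nu$. So the logarithms of the two probabilities in (i), divided by $-x_N$, converge to limits that are continuous in $(\epsilon,\eta)$ near $(0,0)$. At $(0,0)$ both limits equal $cy\,\phi(1/y-1)$ if $c<\infty$, and $z^2/2$ if $c=\infty$. In both cases this is $I(z)$. We may therefore fix $\epsilon$ so that (i) holds for all small $\eta$.

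For (iii), regularity gives a constant $K$, independent of $\eta$, such that for large $N$ we have $r_N\le Kk_N/N$ and $|r_n-r_N|\le K\eta k_N/N$ on the block. Apply Lemma A.3 with $D+2$ and $\epsilon/2$ at each $\nu_0\in\mathcal G_N$. The total exceptional probability is at most $Ce^{-2x_N}\le C(\log N)^{-2}$, which is summable along $N_j$.

By admissibility and Lemma A.2(i), uniformly in the parameters considered,
$$\Lambda(A(0,n,\nu,r_n))=k_n+(z+o(1))\sqrt{k_nx_n}.$$
Also $|\sqrt{k_nx_n/(k_Nx_N)}-1|\le3\eta$ for large $N$. For small $\eta$ we conclude that, almost surely for large $j$,
$$\left|\frac{X(A(0,n,\nu,r_n))-k_n}{\sqrt{k_Nx_N}}-\operatorname{sgn}(z)\big(|z|-U_N(\nu_0)\big)\right|<\epsilon.$$
Now (8) gives (iii). Finally, (ii) follows from Lemma A.2(ii) with $K_0=3K/\eta$. ∎

The following lemma covers all $k_n=O(\log n)$, including sequences too small for Lemma A.4.

**Lemma A.5.** *For each $C_0$ there is $\eta\in(0,1)$ such that, almost surely, the following holds for all large $N$ with $k_N\le C_0\log N$. Every subinterval of $[\theta-N^{-5/4},\theta+N^{-5/4}]$ of length $N^{-8/5}$ contains a point $\nu_0$ such that*
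$$\hat\lambda_n(\nu)\le\frac{\lambda_0}{1+\eta}\qquad\text{whenever }N\le n\le N'\text{ and }|\nu-\nu_0|\le\eta N^{-2}\log N.$$

**Proof:** Write $k=k_N$ and
$$r=\frac{(1+2\eta)k}{2\lambda_0N}+\frac{3\eta\log N}N.$$
For large $N$ and $n,\nu$ as stated, the strip $A(0,n,\nu,(1+\eta)k_n/(2n\lambda_0))$ is contained in $A(0,N',\nu_0,r)$. So it suffices that the latter strip contain at most $(1-\eta)k+9$ points, since this number is less than $k_n$. By Lemma A.2(i), and for $\eta$ small in terms of $C_0$ and $\lambda_0$, its mean count is at most
$$(1-2\eta)k+\tfrac1{10}\log N.$$

Let $\nu_0$ range over the points of $\theta+N^{-7/4}\mathbf Z$ within $N^{-5/4}$ of $\theta$. There are at most $3\sqrt N$ of them. Split each strip at time $N^{4/5}$.

Each early part has mean count $O(N^{-1/5}\log N)$. The probability that some early part contains ten or more points is $O(N^{-3/2}\log^{10}N)$.

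The late parts are disjoint by Lemma A.2(ii). The count in each is stochastically at most the sum of independent Poisson variables with means $(1-2\eta)k$ and $\frac1{10}\log N$. It is therefore at most $(1-\eta)k$ with probability at least $\frac12N^{-1/10}$. An interval of length $N^{-8/5}$ contains at least $N^{3/20}-1$ consecutive grid points. The probability that all points of some such run fail is at most $3\sqrt N\exp(-N^{1/20}/4)$. Both bounds are summable in $N$. ∎

**Lemma A.6.** *In the setting of Theorem 2.3, for almost every $\theta>0$,*
$$\mathbf P_\theta\big(n^{3/2}(\nu_n-\theta)\to0\big)=0.$$

**Proof:** The total variation distance between the laws of the observations on $[0,n]$ under $\theta$ and $\theta'$ is at most
$$\Big(\int_0^n\big(\sqrt{f(\theta t)}-\sqrt{f(\theta't)}\big)^2dt\Big)^{1/2}\le Cn^{3/2}|\theta-\theta'|.$$
Fix $\beta>0$ and an integer $m$. Put $b_n=\beta n^{-3/2}$ and $p_n(\theta)=\mathbf P_\theta(|\nu_n-\theta|\le b_n)$. The events $\{|\nu_n-\theta-3ib_n|\le b_n\}$, $0\le i<m$, are disjoint. Hence
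$$\sum_{i=0}^{m-1}p_n(\theta+3ib_n)\le1+Cm^2\beta.$$
Integrating over a compact interval $\Theta\subset(0,\infty)$ gives
$$\limsup_n\int_\Theta p_n\,d\theta\le|\Theta|(1+Cm^2\beta)/m.$$
The probability in the lemma is at most $\liminf p_n(\theta)$. Apply Fatou's lemma, let $\beta\to0$, and then let $m\to\infty$. ∎

## References

[1] Belitser, E., Serra, P., and van Zanten, H. (2013). Estimating the period of a cyclic non-homogeneous Poisson process. *Scand. J. Statist.* **40**, 204-218.

[2] Chen, N., Lee, D. K. K., and Negahban, S. N. (2019). Super-resolution estimation of cyclic arrival rates. *Ann. Statist.* **47**, 1754-1775.

[3] Csörgő, M., and Révész, P. (1979). How big are the increments of a Wiener process? *Ann. Probab.* **7**, 731-737.

[4] Erdős, P., and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23**, 103-111.

[5] Helmers, R., and Mangku, I W. (2003). On estimating the period of a cyclic Poisson process. *IMS Lecture Notes Monogr. Ser.* **42**, 345-356.

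[6] Helmers, R., Mangku, I W., and Zitikis, R. (2003). Consistent estimation of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.* **84**, 19-39.

[7] Helmers, R., Mangku, I W., and Zitikis, R. (2005). Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.* **92**, 1-23.

[8] Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**, 227-244.

[9] Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**, 277-330.

[10] Mangku, I W. (1999). *Nearest neighbor estimation of the intensity function of a cyclic Poisson process.* Report PNA-R9914, CWI, Amsterdam.

[11] Mangku, I W. *$L_2$-convergence of a nearest neighbor estimator of the intensity function of a cyclic Poisson process.* Department of Mathematics, Bogor Agricultural University.

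[12] Moore, D. S., and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5**, 143-154.

[13] Ralescu, S. S. (1995). The law of the iterated logarithm for the multivariate nearest neighbor density estimators. *J. Multivariate Anal.* **53**, 159-178.

[14] Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10**, 86-107.

[15] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

[16] Vere-Jones, D. (1982). On the estimation of frequency in point-process data. *J. Appl. Prob.* **19A**, 383-394.
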